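# A SHORT PROOF OF THE LOH–ZHENG BIAS AND VARIANCE BOUNDS IN ESTIMATION OF MODEL DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Loh and Zheng shrank the final prediction error estimator of the dimension of a normal linear model and analyzed the bias and variance of its limit, for penalties $\lambda>1$. All six of their theorems are given short proofs, starting from the same limit law. The bias bound is obtained by keeping one term of a compound Poisson sum. The moment bounds, rounded and unrounded, are obtained together, because rounding keeps increments between 0 and 1.

*Key words and phrases.* Akaike criterion, compound Poisson distribution, model selection, shrinkage.

## 1. INTRODUCTION

Suppose that

$$y_i=x_{i1}\beta_1+\cdots+x_{iK}\beta_K+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are independent standard normal variables and $\beta_k=0$ for $k>k_0$. The final prediction error (FPE) estimator of the dimension $k_0$ is

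$$\tilde k=\arg\min_{0\le k\le K}\{\mathrm{RSS}(k)+\lambda k\},$$

where $\mathrm{RSS}(k)$ is the residual sum of squares after fitting the first $k$ covariates. Write $\mathbf X_k$ for the matrix of these covariates, $P_k$ for the orthogonal projection onto its column space, and $f$ for the mean of $(y_1,\dots,y_n)^t$. Loh and Zheng [4] work under the following conditions.

C1. $K<n$, and $\mathbf X_k$ has full column rank for all $k\le K$.

C2. $\lambda>1$, and for some $\delta>0$ we have $f^t(I-P_k)f\ge\delta n$ whenever $k<k_0$.

Put

$$a_j=P(\chi_j^2>\lambda j),\qquad a=\sum_{j=1}^\infty a_j/j,\qquad c=\sum_{j=1}^\infty a_j .$$

The starting point of [4] is a limit law taken from Spitzer [6, Theorem 5.2] and Zhang [8] (see also [7]). Under C1 and C2, $\tilde k\to_P T$ as $K\to\infty$ on a suitable probability space, where $T\ge k_0$ is integer-valued and

$$Ez^{T-k_0}=\phi(z):=\exp\Big\{\sum_{j=1}^\infty j^{-1}a_j(z^j-1)\Big\},\qquad 0<z\le1. \tag{1}$$

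This is the only result from the references that we use, and $\lambda>1$ is assumed throughout. Chernoff's bound gives $0<a_j\le(\lambda e^{1-\lambda})^{j/2}$. Hence $0<a\le c<\infty$, $c\to0$ as $\lambda\to\infty$, and $\phi$ is analytic in a disc of radius greater than 1. In particular, all moments of $T$ are finite and $ET=k_0+c$.

To reduce the bias $c$, Loh and Zheng shrink $\tilde k$ and round the result. Their analysis has three main steps. The rounding is described by a partition of the integers, with separate cases for integral and nonintegral $c$. The bias is bounded by estimating an integrand twice, integrating a series, and minimizing the outcome over $k_0$ by differentiation. The variance is bounded by quoting a convexity lemma from [3, p. 104]. We know of no later simplification.

Our aim is to obtain the same results without the partition, the integral estimates, the minimization, or the quoted lemma. Theorems 1–4 below are Theorems 1–4 of [4], and Theorem 5 combines its Theorems 5 and 6.

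The tools are classical. The compound Poisson structure of laws such as (1) is familiar in fluctuation theory (see, e.g., [1, §5.3]). The inequality behind Theorem 5 goes back to Chow and Studden [2] and is a form of the fact that the dispersive order implies the dilation order [5, §3.B]. We prove the case needed in one display, by the standard combination of a supporting line, as in [3], with Chebyshev's covariance argument. The simplification comes from the one-term bound (6) and from treating all the roundings through (7).

## 2. SHRINKAGE ESTIMATOR

For $t\ge0$, let

$$s(t)=\frac{t^2}{t+c}=t-c+\frac{c^2}{t+c},\qquad r(t)=t-s(t)=\frac{ct}{t+c}. \tag{2}$$

The amount of shrinkage $r(t)$ increases strictly from $r(0)=0$ to the limit $c$. Let $\langle x\rangle=\lceil x-1/2\rceil$ denote the integer nearest to $x$, with ties rounded down. The two estimators analyzed in [4] are

$$\hat k=\lfloor s(\tilde k)\rfloor+1,\qquad \hat k'=\langle s(\tilde k)\rangle .$$

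Set $S=s(T)$ and $W=\lfloor S\rfloor+1$. The first theorem identifies the limits of the estimators.

**Theorem 1.** *Under C1 and C2, $\hat k\to_P W$ and $\hat k'\to_P\langle S\rangle$.*

*Proof.* Since $\tilde k$ and $T$ are integers, $P(\tilde k=T)\to1$. On this event $\hat k=W$ and $\hat k'=\langle S\rangle$. $\square$

The remaining results depend only on the law of $T$. We may therefore take

$$T=k_0+\xi_1+\cdots+\xi_M, \tag{3}$$

where $M,\xi_1,\xi_2,\dots$ are independent, $M$ is Poisson with mean $a$, and $P(\xi_i=j)=a_j/(aj)$ for $j\ge1$. Indeed, the random sum has generating function $\exp\{a(Ez^{\xi_1}-1)\}=\phi(z)$. Note that $T$ is unbounded.

The mean and variance of $S$ involve the constants

$$Q=\int_0^1z^{k_0+c-1}\phi(z)\,dz,\qquad L=\int_0^1z^{k_0+c-1}(-\log z)\phi(z)\,dz.$$

For $x>0$ we have $\int_0^1z^{x-1}dz=x^{-1}$ and $\int_0^1z^{x-1}(-\log z)\,dz=x^{-2}$. Putting $x=T+c$ and taking expectations gives

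$$Q=E(T+c)^{-1},\qquad L=E(T+c)^{-2}. \tag{4}$$

The next theorem shows that shrinkage leaves the bias positive but lowers it by a definite amount, whatever the value of $k_0$.

**Theorem 2.** *For $k_0\ge0$ and $\lambda>1$,*

$$k_0<ES=k_0+c^2Q<k_0+c-\Lambda,\qquad\text{where}\quad \Lambda=\frac{c}{1+a}\sum_{j=1}^\infty\frac{a_j}{j+c}>0. \tag{5}$$

*The constant $\Lambda$ does not depend on $k_0$. The upper bound is sharp in the sense of [4]: it is attained in the limit $c\to0$.*

*Proof.* By (2) and (4), $ES=k_0+c^2Q>k_0$. If $M\ge1$, then $T\ge\xi_1$. Since $r$ is nonnegative and increasing,

$$ET-ES=Er(T)\ \ge\ P(M\ge1)\,Er(\xi_1)=\frac{1-e^{-a}}{a}\;c\sum_{j=1}^\infty\frac{a_j}{j+c}\ >\ \Lambda, \tag{6}$$

the last inequality being equivalent to $e^a>1+a$. This proves (5). The two ends of (5) differ by less than $c$, which gives the last assertion. $\square$

*Remark.* The bound is also sharp in ratio. If $k_0=0$, the subadditivity of $r$ and (3) give $Er(T)\le aEr(\xi_1)=(1+a)\Lambda$. Hence $(ET-ES)/\Lambda\to1$ as $c\to0$.

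The variance comes from the same expansion as in [4], with (4) in place of a double integral.

**Theorem 3.** *For $k_0\ge0$ and $\lambda>1$,*

$$\operatorname{Var}(S)=\operatorname{Var}(T)+2c^2+c^4L-2c^2(k_0+2c)Q-c^4Q^2 .$$

*Proof.* With $U=T+c$, we have $S=U+c^2U^{-1}-2c$. By (4), $\operatorname{Cov}(U,U^{-1})=1-(k_0+2c)Q$ and $\operatorname{Var}(U^{-1})=L-Q^2$. $\square$

We turn to the effect of rounding on the bias.

**Theorem 4.** *Let $k_0\ge1$ and $\lambda>1$. Then $S\le W\le T$ a.s., and $W=T$ a.s. if and only if $c\le1$. Consequently $k_0<ES\le EW\le ET$, and $EW<ET$ if and only if $c>1$.*

*Proof.* By definition, $W$ is the least integer greater than $S$. Since $T\ge1$, we have $T-S=r(T)>0$, so $T$ is an integer greater than $S$. Thus $S<W\le T$, and $W=T$ exactly when $r(T)\le1$. Because $r$ increases to $c$ and $T$ is unbounded, this happens almost surely if and only if $c\le1$. Now take expectations and use (5). $\square$

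A single argument bounds the central moments of all three variables.

**Theorem 5.** *Let $k_0\ge0$, $\lambda>1$, and $p\ge1$. If $H$ is any of $S$, $W$, and $\langle S\rangle$, then*

$$E|H-EH|^p\le E|T-ET|^p .$$

*In particular, $\operatorname{Var}(H)\le\operatorname{Var}(T)$.*

*Proof.* Write $H=h(T)$, where $h$ is $s$, $\lfloor s\rfloor+1$, or $\langle s\rangle$. Then

$$h(t)\le h(t+1)\le h(t)+1,\qquad t=0,1,2,\dots. \tag{7}$$

For $h=s$ this holds because $s(t+1)-s(t)=1-c^2/\{(t+c)(t+1+c)\}$. Both roundings preserve (7), since they are nondecreasing and commute with adding 1.

Let $Y=H-EH$ and $D=T-ET-Y$, so that $ED=0$. Let $G=p|Y|^{p-1}\operatorname{sgn}Y$, with $G=0$ when $Y=0$. Convexity gives $|Y+D|^p\ge|Y|^p+GD$. By (7), both $G$ and $D$ are nondecreasing functions of the integer $T$, and they have finite moments of all orders. Hence, if $(G',D')$ is an independent copy of $(G,D)$,

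$$E|T-ET|^p-E|Y|^p\ \ge\ E(GD)=\tfrac12E\{(G-G')(D-D')\}\ \ge\ 0.\qquad\square$$

*Remark.* This proof does not use the form of (1), so it applies with the bounded variable $\tilde k$ in place of $T$. Thus $\operatorname{Var}(\hat k)$ and $\operatorname{Var}(\hat k')$ are at most $\operatorname{Var}(\tilde k)$ at every sample size.

The conclusion of [4] is phrased in terms of asymptotic mean-square error. The following is a precise form of it. The case of $\langle S\rangle$ needs a bound on its bias, which is not given in [4].

**Corollary.** *Let $\lambda>1$. Then*

$$E(W-k_0)^2\le E(T-k_0)^2\qquad\text{for }k_0\ge1,$$

*with strict inequality if and only if $c>1$, and*

$$E(\langle S\rangle-k_0)^2\le E(T-k_0)^2\qquad\text{for }k_0\ge0.$$

*Proof.* Mean-square error is variance plus squared bias, so the first assertion follows from Theorems 4 and 5. Since $T$ is an integer and $\langle S\rangle$ is an integer nearest to $S$, we have $|\langle S\rangle-S|\le T-S$. As $ES>k_0$, it follows that

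$$|E\langle S\rangle-k_0|\le E(T-S)+(ES-k_0)=ET-k_0 .$$

Theorem 5 now gives the second assertion. $\square$

The restriction $k_0\ge1$ for $W$, which also appears in Theorem 4 of [4], cannot be removed. If $k_0=0$ and $c\le1$, then $W=\max(T,1)$, and so $EW^2=ET^2+e^{-a}$.

## 3. CONCLUSION

The bias and variance bounds of Loh and Zheng follow from two elementary facts. A nonempty sum of positive terms is at least its first term, and rounding keeps increments between 0 and 1. For every $\lambda>1$, the mean-square error of the limit of $\hat k'$ is at most that of the limit of the FPE estimator. The same is true of $\hat k$ when $k_0\ge1$, with strict improvement exactly when $c>1$.
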